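\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{remark}{\textit{Remark}}[section]
\newtheorem{lemma}{\textit{Lemma}}[section]
\newtheorem{proposition}{\textit{Proposition}}[section]
\newtheorem{definition}{\textit{Definition}}[section]
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Leg}{\mathsf{P}}

\title{On the width needed to remove spurious local minima\\ in $\ell_p$ matrix factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the local minima of $\|XY^T-M\|_p$, where $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, $M$ is fully observed, and the factors have $k$ columns. If $2\leqslant p<\infty$ and $M$ has rank $r$, then no local minimum is spurious once $k>(1+(p-1)^2)r$, whatever the size of $M$. The order $p^2r$ is optimal for $r\geqslant 2p$. For the same exponents and an arbitrary $M$, every local minimum at width $O(p^2r/\epsilon^2)$ has error at most $1+\epsilon$ times that of the best rank-$r$ approximation. For each other $p\in[1,\infty]$, targets whose rank is bounded in terms of $p$ produce spurious local minima at every large width. Hence a width independent of the dimensions suffices for all ranks exactly when $2\leqslant p<\infty$. The positive results, and the counterexamples for $1<p<2$, also hold for the symmetric factorization $XX^T$.
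\end{abstract}

\section{Introduction}
\label{sec:intro}

Low-rank models are usually fitted by local search over their factors \cite{bm}. This practice is supported by theorems stating that the objective has no spurious local minima, that is, no local minima other than the global ones. Such theorems are known for principal component analysis \cite{baldi}, matrix sensing \cite{bns} and matrix completion \cite{glm}, all with a least-squares loss. Other noise models call for other norms: $\ell_1$ for Laplacian noise, $\ell_\infty$ for uniform noise, and $\ell_p$ in between. Given $M\in\R^{m\times n}$ and $p\in[1,\infty]$, they lead to the problem
\begin{equation}
\label{eq:f}
\inf_{X\in\R^{m\times k},~Y\in\R^{n\times k}} ~~ f_p(X,Y):=\|XY^T-M\|_p ,
\end{equation}
where $\|\cdot\|_p$ is the $\ell_p$ norm of the entries. We call $k$ the \textit{width}. When $M$ is symmetric, we also consider
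\begin{equation}
\label{eq:g}
\inf_{X\in\R^{n\times k}} ~~ g_p(X):=\|XX^T-M\|_p .
\end{equation}

Josz, Ouyang, Zhang, Lavaei and Sojoudi \cite{josz} asked whether the absence of spurious local minima extends beyond least squares. For $M=yy^T$ and $k=1$, and likewise for symmetric tensors, they showed that $g_p$ has no spurious local minima when $1<p<\infty$. By passing to the limit, they excluded spurious strict local minima for $p=1$ and $p=\infty$. The rank-one matrix problems with $p=1$ were later analyzed in full in \cite{jl22,gs,jl25}. For higher rank, the main tool available for a nonquadratic loss is overparametrization. Zhang \cite{zhang} proved that the symmetric factorization of a convex loss with condition number $\kappa$ and a minimizer of rank $r$ has no spurious local minima if $k\geqslant r$ and $k>\frac14(\kappa-1)^2r$. This does not give a dimension-free statement for the $\ell_p$ norms with $p\neq 2$, which are far from Euclidean in high dimension.

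Our goal is to determine the exponents $p$ for which a width that depends only on the rank removes all spurious local minima. The first proposition gives the positive half of the answer. A second-order stationary point is a point where the gradient vanishes and the Hessian is positive semidefinite. For $2\leqslant p<\infty$, the function $f_p^p$ is twice continuously differentiable, so every local minimum of $f_p$ is such a point of $f_p^p$.

\begin{proposition}
\label{prop:main}
Let $2\leqslant p<\infty$, let $r\geqslant1$ and $k>(1+(p-1)^2)r$ be integers, and set
\[
\delta:=(p-1)\sqrt{\frac{r}{k-r}}<1 .
\]
For any $M\in\R^{m\times n}$, every second-order stationary point $(X,Y)$ of $f_p^p$ satisfies
\begin{equation}
\label{eq:main}
\|XY^T-M\|_p ~\leqslant~ \frac{1+3\delta}{1-\delta}~\min_{\rank B\leqslant r}\|B-M\|_p .
\end{equation}
In particular, $f_p$ has no spurious local minima if $\rank M\leqslant r$.

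If $M$ is symmetric, the same bound holds at the second-order stationary points of $g_p^p$, with $Y=X$ and with $B$ restricted to be positive semidefinite. In particular, $g_p$ has no spurious local minima if $M\succcurlyeq0$ and $\rank M\leqslant r$.
\end{proposition}

No incoherence, conditioning or randomness is required of $M$. The second proposition shows that the order of the width and the range of exponents are both optimal for \eqref{eq:f}.

\begin{proposition}
\label{prop:neg}
The following statements hold.
\begin{enumerate}
\item If $10\leqslant p<\infty$ and $r\geqslant 2p$, then there exist a width $k>p^2r/150$ and a matrix $M$ of rank at most $\min\{r,k\}$ for which $f_p$ has a spurious local minimum.
\item If $1<p<2$, then there is an integer $r_p$ with the following property. For every width $k\geqslant r_p$, there exists $M\succcurlyeq0$ of rank at most $r_p$ for which both $f_p$ and $g_p$ have a spurious local minimum.
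\item If $p\in\{1,\infty\}$, then for every width $k\geqslant2$ there exists $M$ of rank two for which $f_p$ has a spurious local minimum.
\end{enumerate}
\end{proposition}

In these examples the size of $M$ grows with $k$. Least squares thus lies at the edge of the favorable range: a width linear in the rank suffices for every finite exponent above two, whereas no function of the rank suffices for any exponent below two. To our knowledge, Proposition \ref{prop:main} is the first dimension-free guarantee on local minima that covers all ranks and all finite $p>2$.

For $0<\epsilon\leqslant1$, the factor in \eqref{eq:main} is at most $1+\epsilon$ as soon as $k\geqslant r+25(p-1)^2r/\epsilon^2$. Comparing a matrix of higher rank with the best matrix of rank $r$ is customary in $\ell_p$ low-rank approximation \cite{chier,ban}. For $p>2$, column selection achieves a factor of order $r^{1/2-1/p}$ with $r$ times a polylogarithmic number of columns \cite{wy}, and a greedy method achieves an additive error \cite{brw}. Those results come with running times. Ours concerns the quality of all local minima, and we make no claim about the time needed to reach one.

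The proof of Proposition \ref{prop:main} uses directions that exchange a small part of $XY^T$ for the part of the target that is missing, as in \cite{zhang}. It sums the second-order condition over a family of directions, in the spirit of \cite{mmmo}. The new step is to select this family by an extremal problem. Its optimality conditions produce row and column weights under which the $\ell_p$ problem can be handled like a Euclidean one, with no loss in the dimension. The idea is modeled on the change of density of Lewis \cite{lewis}. The counterexample for $1<p<2$ is of a different nature. It is built from spherical harmonics, and local optimality follows from a uniqueness property of a fourth-order differential equation.

Section \ref{sec:notion} introduces the critical width and three general lemmas. Section \ref{sec:appli} applies them to prove the two propositions, and Section \ref{sec:conclusion} concludes. The longer proofs of lemmas are given in the appendix (Section \ref{sec:appendix}).

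\section{Notion of critical width}
\label{sec:notion}

We write $\langle\cdot,\cdot\rangle$ for the trace inner product, $\|\cdot\|_2$ for the Frobenius norm, $\|\cdot\|_{\mathrm{op}}$ for the spectral norm, and $|\cdot|$ for the Euclidean norm of a vector. If $F$ has rows $F_i$, we set $\|F\|_{p,2}:=(\sum_i|F_i|^p)^{1/p}$. For $1<p<\infty$, the function $\psi(t):=\sign(t)|t|^{p-1}$ is applied to matrices entrywise. If $\Pi$ is a projector, then $\Pi^\perp:=I-\Pi$. We use the convention $0^0=1$.

Following \cite{josz}, we call a continuous function \textit{global} if it has no spurious local minima.

\begin{definition}
The critical width $k_p(r)$ is the least integer $k_0\geqslant r$ such that $f_p$ is global for all $k\geqslant k_0$, all $m,n$, and all $M\in\R^{m\times n}$ of rank at most $r$. It is $+\infty$ if there is no such integer.
\end{definition}

It is classical that $k_2(r)=r$ \cite{baldi}. Propositions \ref{prop:main} and \ref{prop:neg} yield
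\[
\begin{array}{ll}
k_p(r)\leqslant(1+(p-1)^2)r+1 & \text{if } 2\leqslant p<\infty,\\[1mm]
k_p(r)>p^2r/150 & \text{if } 2\leqslant p<\infty \text{ and } r\geqslant2p,\\[1mm]
k_p(r)=+\infty & \text{if } 1<p<2 \text{ and } r\geqslant r_p, \text{ or if } p\in\{1,\infty\} \text{ and } r\geqslant2.
\end{array}
\]
For $p<10$, the second line follows simply from $k_p(r)\geqslant r$.

Let us compare this with the usual assumptions. The results of \cite{zhu,zhang} require the loss to be well conditioned relative to the Frobenius norm, at least on low-rank matrices. For $p>2$, the Hessian of $\|\cdot\|_p^p$ vanishes at the origin. Squaring the norm instead does not help, because $\|H\|_p^2/\|H\|_2^2$ varies by a factor $(mn)^{1-2/p}$ over the matrices $H$ of rank one. Recent work treats the matrix LASSO \cite{mz} and measurement models without restricted isometry \cite{mcrae}. On the nonsmooth side, \cite{wdj} shows that a benign population landscape need not pass to the empirical loss. Our counterexamples involve neither missing data nor noise.

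The following lemma replaces the conditioning assumption. Given $X$ and $Y$, define
\[
\mathcal T:=\{\dot XY^T+X\dot Y^T ~|~ \dot X\in\R^{m\times k},~\dot Y\in\R^{n\times k}\}.
\]

\begin{lemma}[Change of weights]
\label{lem:weights}
Let $2\leqslant p<\infty$ and $1\leqslant r<k$. Assume that $X$ and $Y$ have rank $k$ and that $\rank B\leqslant r$. Then there exist $P,Q\in\R^{k\times2k}$, $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ such that
\begin{equation}
\label{eq:feasible}
\langle P,Q\rangle=\sqrt{r(k-r)},\qquad UV^T-B\in\mathcal T,
\end{equation}
and such that the block matrices $F:=[XP~~U]$ and $G:=[YQ~~V]$ satisfy
\begin{equation}
\label{eq:FG}
\|F\|_{p,2}\,\|G\|_{p,2}\leqslant\sqrt{2r}~\|XY^T-B\|_p .
\end{equation}
If $Y=X$ and $B\succcurlyeq0$, then one can take $Q=P$ and $V=U$.
\end{lemma}

The proof is in Appendix \ref{app:weights}.

For the counterexamples, it is convenient to work with the product of the factors. Let $\mathcal V_k$ denote the set of matrices of rank at most $k$, and let $\mathcal V_k^+$ denote its positive semidefinite members. By continuity, any factorization of a local minimum of $\|\cdot-M\|_p$ on $\mathcal V_k$ is a local minimum of $f_p$. The same holds for $\mathcal V_k^+$ and $g_p$. If $M$ belongs to the set in question, then any local minimum with a positive value is spurious.

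\begin{lemma}[Curvature of the rank constraint]
\label{lem:schur}
Let $A$ have rank $k$ and smallest nonzero singular value $\sigma$. Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto its column and row spaces. If $H$ is small and $A+H\in\mathcal V_k$, then
\begin{equation}
\label{eq:schur}
\Pi_1^\perp H\Pi_2^\perp=\Pi_1^\perp H\,(A+\Pi_1H\Pi_2)^\dagger\,H\Pi_2^\perp ,
\end{equation}
where $\dagger$ denotes the pseudoinverse. If in addition $A^TS=0$ and $SA^T=0$, then
\begin{equation}
\label{eq:curv}
|\langle S,H\rangle|\leqslant\left(\frac{\|S\|_{\mathrm{op}}}{2\sigma}+o(1)\right)\|H\|_2^2 \qquad\text{as } H\to0 .
\end{equation}
\end{lemma}

\begin{proof}
In bases adapted to $\Pi_1$ and $\Pi_2$, the leading $k\times k$ block of $A+H$ is invertible. Its Schur complement must therefore vanish, which is \eqref{eq:schur}. Since $S=\Pi_1^\perp S\Pi_2^\perp$, we obtain
\[
|\langle S,H\rangle|\leqslant\frac{\|S\|_{\mathrm{op}}}{\sigma-\|H\|_{\mathrm{op}}}~\|\Pi_1^\perp H\Pi_2\|_2\,\|\Pi_1H\Pi_2^\perp\|_2 .
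\]
The product of the last two norms is at most $\|H\|_2^2/2$.
\end{proof}

\begin{lemma}[Padding]
\label{lem:pad}
Let $1<p<2$. If $A$ is a local minimum of $\|\cdot-M\|_p$ on $\mathcal V_k$, then the block diagonal matrix $A\oplus1$ is a local minimum of $\|\cdot-M\oplus1\|_p$ on $\mathcal V_{k+1}$. The same holds for $\mathcal V_k^+$ and $\mathcal V_{k+1}^+$.
\end{lemma}

\begin{proof}
Consider a feasible matrix $\left(\begin{smallmatrix}A'&b\\c^T&d\end{smallmatrix}\right)$ near $A\oplus1$. Its Schur complement $A'-bc^T/d$ is near $A$ and lies in $\mathcal V_k$ (respectively, in $\mathcal V_k^+$). Hence $\|A'-M\|_p^p\geqslant\|A-M\|_p^p-O(\|b\|_p\|c\|_p)$. The off-diagonal blocks contribute $\|b\|_p^p+\|c\|_p^p\geqslant2(\|b\|_p\|c\|_p)^{p/2}$, which dominates the error term because $p<2$.
\end{proof}

\section{Application to matrix factorization}
\label{sec:appli}

We begin with the positive result.

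\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $E:=XY^T-M$ and $S:=\psi(E)$. The first-order condition says that $S$ is orthogonal to $\mathcal T$. The second-order condition reads
\begin{equation}
\label{eq:soc}
2\langle S,\dot X\dot Y^T\rangle+(p-1)\sum_{i,j}|E_{ij}|^{p-2}\,(\dot XY^T+X\dot Y^T)_{ij}^2~\geqslant~0
\end{equation}
for all $\dot X$ and $\dot Y$. In the symmetric problem we have $S=S^T$ and $SX=0$, so $S$ is again orthogonal to $\mathcal T$, and \eqref{eq:soc} holds whenever $\dot Y=\dot X$.

Let $B$ attain the minimum in \eqref{eq:main}, and set $\Delta:=XY^T-B$. Since $XY^T\in\mathcal T$, we have $\langle S,\Delta\rangle=-\langle S,B\rangle$. We claim that
\begin{equation}
\label{eq:key}
\langle S,\Delta\rangle\leqslant\delta\,\|E\|_p^{p-2}\,\|\Delta\|_p^2 .
\end{equation}

Suppose first that $Xw=0$ for some unit vector $w$. In the rectangular problem, take $\dot X=uw^T$ and $\dot Y=\lambda vw^T$. The first term of \eqref{eq:soc} is $2\lambda u^TSv$, and the second does not depend on $\lambda\in\R$. Thus $S=0$. In the symmetric problem, take $\dot X=\dot Y=uw^T$. This gives $S\succcurlyeq0$, so that $\langle S,B\rangle\geqslant0$. In both cases \eqref{eq:key} holds. The case where $Y$ has a kernel is identical.

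Suppose now that $X$ and $Y$ have rank $k$, and apply Lemma \ref{lem:weights}. For $1\leqslant a\leqslant r$ and $1\leqslant b\leqslant 2k$, consider the directions
\[
\dot X=(Ue_a)(Qe_b)^T,\qquad \dot Y=(Ve_a)(Pe_b)^T ,
\]
where $e_a$ and $e_b$ are standard basis vectors. They coincide in the symmetric problem. By \eqref{eq:feasible},
\[
\sum_{a,b}\langle S,\dot X\dot Y^T\rangle=\langle P,Q\rangle\,\langle S,UV^T\rangle=-\sqrt{r(k-r)}~\langle S,\Delta\rangle .
\]
For each $(i,j)$, the triangle and Cauchy--Schwarz inequalities give
\[
\sum_{a,b}\big(U_{ia}(YQ)_{jb}+(XP)_{ib}V_{ja}\big)^2\leqslant\big(|U_i|\,|(YQ)_j|+|(XP)_i|\,|V_j|\big)^2\leqslant|F_i|^2|G_j|^2 .
\]
We sum \eqref{eq:soc} over $a$ and $b$, then use H\"older's inequality and \eqref{eq:FG}:
\begin{align*}
2\sqrt{r(k-r)}~\langle S,\Delta\rangle
&\leqslant(p-1)\sum_{i,j}|E_{ij}|^{p-2}|F_i|^2|G_j|^2\\
&\leqslant(p-1)\,\|E\|_p^{p-2}\,\|F\|_{p,2}^2\,\|G\|_{p,2}^2
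~\leqslant~2r(p-1)\,\|E\|_p^{p-2}\,\|\Delta\|_p^2 .
\end{align*}
This proves \eqref{eq:key}.

Let $e:=\|E\|_p$ and $e_*:=\|B-M\|_p$. We may assume that $e>e_*$. Since $\Delta=E-(B-M)$, we have $\|\Delta\|_p\leqslant e+e_*$, and H\"older's inequality gives $\langle S,\Delta\rangle\geqslant e^{p-1}(e-e_*)$. Hence \eqref{eq:key} implies
\[
e(e-e_*)\leqslant\delta(e+e_*)^2\leqslant\delta\,e\,(e+3e_*),
\]
which rearranges to \eqref{eq:main}.
\end{proof}

\begin{remark}
The $\ell_\infty$ norm is approached in \cite{josz} through large finite exponents. This remains useful in higher rank, even though $k_\infty(2)=+\infty$. Let $0<\epsilon\leqslant1$, $p=\max\{2,\epsilon^{-1}\log(mn)\}$ and $k\geqslant r+25(p-1)^2r/\epsilon^2$. Since $\|\cdot\|_\infty\leqslant\|\cdot\|_p\leqslant \exp(\epsilon)\|\cdot\|_\infty$, every local minimum of $f_p$ satisfies
\[
\|XY^T-M\|_\infty\leqslant(1+\epsilon)\exp(\epsilon)\min_{\rank B\leqslant r}\|B-M\|_\infty .
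\]
\end{remark}

We next show that the factor $p^2$ is needed.

\begin{proof}[Proof of Proposition \ref{prop:neg}, item 1]
Let $N$ be the power of two with $p/5<N\leqslant2p/5$. Since $r\geqslant 2p\geqslant 3N$, there is a power of two $L\geqslant1$ with $r/2<3NL\leqslant r$. Let $\mathsf H_N$ and $\mathsf H_L$ be Hadamard matrices of orders $N$ and $L$. Let $J$ be the all-ones matrix of order $2N$, and let $K:=\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)\otimes\mathsf H_N$. The matrix $K$ has rank $N$, its nonzero singular values equal $2\sqrt N$, and $KJ=JK=0$. Define the sign matrices
\[
\begin{array}{ll}
S_1:=K\otimes J\otimes J\otimes\mathsf H_L, & S_2:=J\otimes K\otimes J\otimes\mathsf H_L,\\[1mm]
S_3:=J\otimes J\otimes K\otimes\mathsf H_L, & S_0:=K\otimes K\otimes K\otimes\mathsf H_L .
\end{array}
\]
Their column spaces are pairwise orthogonal, and so are their row spaces. Moreover, $S_0$ is the entrywise product of the other three. Set $S:=S_1+S_2+S_3$, $\rho:=3^{1/(p-1)}$, and
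\[
A:=\frac{\rho-3}{4}\,S_0,\qquad M:=-\frac{\rho+1}{4}\,S,\qquad E:=A-M .
\]
Where $S_{ij}=\pm3$ we find $E_{ij}=\pm\rho$, and where $S_{ij}=\pm1$ we find $E_{ij}=\pm1$. Thus $\psi(E)=S$ and $|E_{ij}|\geqslant1$ for all $i,j$.

The matrix $A$ has rank $k:=N^3L$, and $A^TS=0$ and $SA^T=0$. Its nonzero singular values equal $\sigma=2(3-\rho)N^{3/2}\sqrt L$, while $\|S\|_{\mathrm{op}}=8N^{5/2}\sqrt L$. For small $H$ with $A+H\in\mathcal V_k$, Taylor's formula and \eqref{eq:curv} give
\[
\frac{\|E+H\|_p^p-\|E\|_p^p}{p}\geqslant\frac12\left(p-1-\frac{4N}{3-\rho}-o(1)\right)\|H\|_2^2 .
\]
Since $p\geqslant10$, we have $\rho<1.2$, so $4N/(3-\rho)<8p/9<p-1$. Hence $A$ is a local minimum on $\mathcal V_k$. Finally, $\rank M=3NL\leqslant k$ because $N>2$, and $k=3NL\cdot N^2/3>p^2r/150$.
\end{proof}

For $p<2$, the weights $|E_{ij}|^{p-2}$ in \eqref{eq:soc} blow up where the residual is small. We look for a stationary point whose residual is so small on part of the matrix that every feasible direction becomes expensive. The difficulty is to arrange this while the rank of the target stays bounded and the width grows. Rotational symmetry reduces stationarity to one scalar equation, so we first work with kernels on the sphere.

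Let $\Sp\subset\R^3$ be the unit sphere with its uniform probability measure. For kernels on $\Sp\times\Sp$, the symbols $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle$ refer to the product measure. A kernel has rank at most $k$ if it is a sum of $k$ products $x(u)y(v)$ with $x,y\in L^p(\Sp)$. We identify a function of $t\in[-1,1]$ with the kernel obtained by setting $t=u\cdot v$. Let $\Leg_l$ be the Legendre polynomial of degree $l$. We use the following classical facts \cite{ah}.
\begin{itemize}
\item The spherical harmonics of degree $l$ form a space $\mathcal H_l$ of dimension $2l+1$, on which the Laplacian acts as $-l(l+1)$.
\item The orthogonal projector $\Pi$ onto $\mathcal H_l$ has kernel $(2l+1)\Leg_l(u\cdot v)$.
\item If $S$ is a continuous function of $t$ with $\int_{-1}^1S\,\Leg_l\,dt=0$, then $\Pi S=S\Pi=0$ (Funk--Hecke formula).
\end{itemize}
Here $\Pi S$ and $S\Pi$ denote the action of $\Pi$ on the first and second variable, respectively. The next three lemmas are proved in Appendices \ref{app:stat}--\ref{app:growth}.

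\begin{lemma}
\label{lem:stat}
Let $1<p<2$. There is an odd integer $b\geqslant9$, depending only on $p$, with the following property. For each odd $l>b$, there exist $c>0$ and an odd polynomial $M$ of degree at most $b$ such that the kernel $M$ is positive semidefinite and $E:=c\Leg_l-M$ satisfies
\begin{equation}
\label{eq:stat}
\int_{-1}^1\psi(E)\,\Leg_l\,dt=0\qquad\text{and}\qquad |E(t)|^{2-p}=O(|t|^7)~\text{ on } [-1,1].
\end{equation}
\end{lemma}

\begin{lemma}
\label{lem:rigid}
If a kernel $G$ satisfies $\Pi^\perp G\,\Pi^\perp=0$ and $\iint G(u,v)^2\,|u\cdot v|^{-7}\,du\,dv<\infty$, then $G=0$.
\end{lemma}

The exponent $7$ does not depend on $l$. This is what keeps the rank of the target bounded.

\begin{lemma}
\label{lem:growth}
In the setting of Lemma \ref{lem:stat}, let $A:=c\Leg_l$. There exists $\eta>0$ such that
\[
\|E+H\|_p^p\geqslant\|E\|_p^p+\eta\|H\|_p^2
\]
for all kernels $H$ with $\|H\|_p\leqslant\eta$ and $\rank(A+H)\leqslant2l+1$.
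\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:neg}, item 2]
Let $r_p:=(b+1)^2$ and $k\geqslant r_p$. Write $k=2l+1+i$ with $l$ odd and $0\leqslant i\leqslant3$. Then $l>b$, so the three lemmas apply, and $E\neq0$ because it has degree $l$. Since $M$ is a combination of $\Leg_1,\Leg_3,\ldots,\Leg_b$, its rank is at most $(b+1)(b+2)/2\leqslant r_p-3$.

Partition $\Sp$ into $n$ cells of equal measure and choose one point in each. Sampling $A$ and $M$ at these points gives positive semidefinite matrices $A_n$ and $M_n$, of ranks at most $2l+1$ and $r_p-3$. We identify $n\times n$ matrices with kernels that are constant on products of cells. This preserves the rank and multiplies the $\ell_p$ norm by a constant. As the diameters of the cells tend to zero, $A_n\to A$ and $M_n\to M$ uniformly.

Let $\mathcal V$ be either $\mathcal V_{2l+1}$ or $\mathcal V_{2l+1}^+$. Minimize $\|Z-M_n\|_p$ over the compact set of matrices $Z\in\mathcal V$ with $\|Z-A\|_p\leqslant\eta$. At $Z=A_n$, the objective equals $\|E\|_p+o(1)$. By Lemma \ref{lem:growth}, it is at least $\|E\|_p-o(1)$ on the whole set, and at least $(\|E\|_p^p+\eta^3)^{1/p}-o(1)$ where $\|Z-A\|_p=\eta$. For a fine enough partition, every minimizer therefore satisfies $\|Z-A\|_p<\eta$. It is thus a local minimum on $\mathcal V$, and its value is positive.

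Applying Lemma \ref{lem:pad} $i$ times brings the width to $k$. The new target is positive semidefinite of rank at most $r_p\leqslant k$, so the local minimum is spurious.
\end{proof}

The two nonsmooth norms admit explicit examples.

\begin{proof}[Proof of Proposition \ref{prop:neg}, item 3]
We take $m=n=k+2$.

For $p=1$, let $S_{ij}:=\cos(\pi(i-j)/n)$. The matrix $\frac2nS$ is an orthogonal projector of rank two. Set $M:=-\frac2nS$ and $A:=I+M$, which is the complementary projector. Let $H$ be small with $A+H\in\mathcal V_k$. By \eqref{eq:schur}, we have $SHS=O(\|H\|_2^2)$ and
\[
\langle S,H\rangle=\langle S,HAH\rangle+O(\|H\|_2^3)=\langle S,H^2\rangle+O(\|H\|_2^3).
\]
The second equality holds because $\langle S,HSH\rangle$ is a multiple of $\tr((SHS)^2)$. Split $H=D+N$ into its diagonal and off-diagonal parts. Since $S_{ii}=1$ and $|S_{ij}|\leqslant\cos(\pi/n)$ for $i\neq j$,
\begin{align*}
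\|I+H\|_1-n=\tr D+\|N\|_1&\geqslant\langle S,H\rangle+(1-\cos\tfrac\pi n)\|N\|_1\\
&=\|D\|_2^2+(1-\cos\tfrac\pi n)\|N\|_1+O(\|H\|_2\|N\|_1+\|H\|_2^3).
\end{align*}
This is positive for small $H\neq0$. Hence $A$ is a local minimum on $\mathcal V_k$, with value $n$.

For $p=\infty$, let $S_{ij}:=i-j+\frac12$ and $E:=\sign(S)$. Let $U\in\R^{n\times2}$ have rows $(1,i)$, so that its range contains the rows and columns of $S$. The symmetric part of $E$ is the identity, so $E$ and $U^TEU$ are invertible. Set
\[
M:=-EU(U^TEU)^{-1}U^TE,\qquad A:=E+M .
\]
Then $M$ has rank two, $AU=0$ and $U^TA=0$. It follows that $A$ has rank $k$, and that $A^TS=0$ and $SA^T=0$. Let $H$ be small with $A+H\in\mathcal V_k$ and $\|E+H\|_\infty\leqslant1$. Then $S_{ij}H_{ij}\leqslant0$ for all $i,j$, so $|\langle S,H\rangle|\geqslant\|H\|_1/2$. In view of \eqref{eq:curv}, this forces $H=0$. Hence $A$ is a local minimum on $\mathcal V_k$, with value $1$.
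\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For rectangular matrix factorization in the entrywise $\ell_p$ norm, a width independent of the dimensions removes the spurious local minima for all ranks if and only if $2\leqslant p<\infty$. In this range the critical width has order $p^2r$ when $r\geqslant2p$, and a larger multiple of $r$ makes every local minimum nearly as good as the best rank-$r$ approximation of an arbitrary matrix. The robust norms, those with $p<2$, fall outside this range. We have not determined the exact constant in the critical width, the smallest rank at which it becomes infinite for $1<p<2$, or whether the factor $p^2$ is needed in the symmetric problem.

\section{Appendix}
\label{sec:appendix}

\subsection{Proof of Lemma \ref{lem:weights}}
\label{app:weights}

Let $\theta:=\sqrt{r(k-r)}$ and $\Delta:=XY^T-B$. Choose $(P,Q,U,V)$ to minimize
\[
\Phi:=\|F\|_{p,2}^2+\|G\|_{p,2}^2
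\]
subject to \eqref{eq:feasible}. In the symmetric case, impose also $Q=P$ and $V=U$. The feasible set is nonempty and closed, and $\Phi$ is coercive because $X$ and $Y$ are injective, so a minimizer exists. The problem depends on $P$ and $Q$ only through the $2k\times2k$ matrix $\binom PQ\binom PQ^T$. Allowing $P$ and $Q$ to have more columns would therefore not lower the minimum.

Since $\theta>0$, neither $F$ nor $G$ vanishes. Define diagonal matrices $C$ and $D$ by
\[
C_{ii}^2:=\left(\frac{|F_i|}{\|F\|_{p,2}}\right)^{p-2},\qquad D_{jj}^2:=\left(\frac{|G_j|}{\|G\|_{p,2}}\right)^{p-2}.
\]
A direct computation and H\"older's inequality give
\begin{equation}
\label{eq:holder}
\Phi=\|CF\|_2^2+\|DG\|_2^2,\qquad\|C\Delta D\|_2\leqslant\|\Delta\|_p .
\end{equation}
Moreover, $C_{ii}^2$ and $D_{jj}^2$ are the partial derivatives of $\Phi$ with respect to $|F_i|^2$ and $|G_j|^2$. First variations of $\Phi$ can thus be computed from $\|CF\|_2^2+\|DG\|_2^2$ with $C$ and $D$ held fixed. Write $\tilde X:=CX$, $\tilde U:=CU$, $\tilde Y:=DY$ and $\tilde V:=DV$. We use three feasible variations.

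\begin{enumerate}
\item Replace $U$ by $U+tXN$, or $V$ by $V+tYN$, where $N\in\R^{k\times r}$. In the symmetric case, do both at once. This yields
\begin{equation}
\label{eq:v1}
\tilde X^T\tilde U=0,\qquad\tilde Y^T\tilde V=0 .
\end{equation}
\item Replace $(U,V)$ by $(U\exp(tN),V\exp(-tN))$, where $N\in\R^{r\times r}$ is symmetric. This yields
\begin{equation}
\label{eq:v2}
\tilde U^T\tilde U=\tilde V^T\tilde V=:\Gamma .
\end{equation}
In the symmetric case, \eqref{eq:v2} holds automatically.
\item Given $w,z\in\R^k$ and a small $t\geqslant0$, multiply $P$ and $Q$ by $(1-t\,w^Tz/\theta)^{1/2}$, then append the columns $\sqrt t\,w$ and $\sqrt t\,z$, respectively. This preserves $\langle P,Q\rangle$, and the squared row norms of $F$ and $G$ are affine in $t$. The derivative of $\Phi$ at $t=0$ is nonnegative, so
\begin{equation}
\label{eq:v3}
|\tilde Xw|^2+|\tilde Yz|^2\geqslant2\sigma\,w^Tz,\qquad\text{where }~\sigma:=\frac{\|\tilde XP\|_2^2+\|\tilde YQ\|_2^2}{2\theta}.
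\end{equation}
In the symmetric case, the choice $z=w$ gives $|\tilde Xw|^2\geqslant\sigma|w|^2$, which implies \eqref{eq:v3} for all $w$ and $z$.
\end{enumerate}

Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the ranges of $\tilde X$ and $\tilde Y$. We claim that
\begin{equation}
\label{eq:b1}
\|\Pi_1C\Delta D\,\Pi_2\|_2^2\geqslant(k-r)\sigma^2 .
\end{equation}
We may assume that $\sigma>0$. Taking $z$ to be a small positive multiple of $w$ in \eqref{eq:v3} shows that $\tilde X$ is injective. Taking $w=\sigma(\tilde X^T\tilde X)^{-1}z$ then gives $\tilde Y^T\tilde Y\succcurlyeq\sigma^2(\tilde X^T\tilde X)^{-1}$, so that $\tilde X\tilde Y^T\tilde Y\tilde X^T\succcurlyeq\sigma^2\Pi_1$. Thus $\tilde X\tilde Y^T$ has $k$ singular values of size at least $\sigma$. The matrix in \eqref{eq:b1} differs from $\tilde X\tilde Y^T$ by a matrix of rank at most $r$, and the claim follows from the Eckart--Young theorem.

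Next, $\Delta+UV^T\in\mathcal T$ and \eqref{eq:v1} imply that $\Pi_1^\perp C\Delta D\,\Pi_2^\perp=-\tilde U\tilde V^T$. By \eqref{eq:v2},
\begin{equation}
\label{eq:b2}
\|\Pi_1^\perp C\Delta D\,\Pi_2^\perp\|_2^2=\tr(\Gamma^2)\geqslant(\tr\Gamma)^2/r .
\end{equation}
The blocks in \eqref{eq:b1} and \eqref{eq:b2} are orthogonal components of $C\Delta D$. With \eqref{eq:holder} and the Cauchy--Schwarz inequality, we conclude that
\[
\|F\|_{p,2}\|G\|_{p,2}\leqslant\frac\Phi2=\theta\sigma+\tr\Gamma=\sqrt r\left(\sqrt{k-r}~\sigma+\frac{\tr\Gamma}{\sqrt r}\right)\leqslant\sqrt{2r}~\|C\Delta D\|_2\leqslant\sqrt{2r}~\|\Delta\|_p .
\]

\subsection{Proof of Lemma \ref{lem:stat}}
\label{app:stat}

For odd $j$ and $\gamma>0$, let $\mu_j(\gamma):=\int_0^1t^\gamma\,\Leg_j(t)\,dt$. This is a nonzero rational function of $\gamma$, with denominator $(\gamma+2)(\gamma+4)\cdots(\gamma+j+1)$ and a numerator of degree at most $(j-1)/2$. By orthogonality, it vanishes at $\gamma=1,3,\ldots,j-2$. These are therefore its only zeros, and they are simple. Since $\Leg_j(1)=1$, it is positive for large $\gamma$, and hence for all $\gamma\geqslant j$. In particular, for odd $d$, the monomial $t^d$ is a combination of $\Leg_1,\Leg_3,\ldots,\Leg_d$ with positive coefficients.

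Fix a large odd integer $q$. Let $a$ be the largest odd integer with $a(p-1)<q$, and let $b$ be the smallest odd integer with $b(p-1)>q$. We choose $q$, depending only on $p$, so that $a(2-p)\geqslant7$. Then $b>a>7$. Since $2(p-1)<2$,
\[
q-2<a(p-1)<q<b(p-1)<q+2 .
\]
If $l>b$ is odd, then $q\leqslant l-2$. The numbers $\mu_l(a(p-1))$ and $\mu_l(b(p-1))$ are thus nonzero and of opposite signs.

Let $T$ be the sum of the terms of $\Leg_l$ of degree less than $a$. For $s\in[0,1]$ and $c\geqslant0$, define
\[
M_{s,c}:=(1-s)t^a+s\,t^b+cT,\qquad E_{s,c}:=c\Leg_l-M_{s,c}.
\]
The Legendre coefficients of $(1-s)t^a+st^b$ are nonnegative, and those of odd degree at most $a$ are bounded away from zero uniformly in $s$. Since $T$ is odd and has degree less than $a$, the kernel $M_{s,c}$ is positive semidefinite for all $s$ when $c$ is small.

The integral $\int_{-1}^1\psi(E_{s,c})\Leg_l\,dt$ is continuous in $(s,c)$. It equals $-2\mu_l(a(p-1))$ at $(0,0)$ and $-2\mu_l(b(p-1))$ at $(1,0)$. For small $c>0$, it therefore vanishes at some $s\in(0,1)$. Finally, $E_{s,c}$ is divisible by $t^a$ and $a(2-p)\geqslant 7$, which gives the second part of \eqref{eq:stat}.

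\subsection{Proof of Lemma \ref{lem:rigid}}
\label{app:rigid}

The second hypothesis implies that $G\in L^2$. Let $h_1,\ldots,h_{2l+1}$ be an orthonormal basis of $\mathcal H_l$. The first hypothesis means that
\begin{equation}
\label{eq:tangent}
G(u,v)=\sum_i\big(h_i(u)\,y_i(v)+x_i(u)\,h_i(v)\big)
\end{equation}
for some $x_i,y_i\in L^2(\Sp)$.

Assume first that the $x_i$ and $y_i$ are polynomials. Let $\mathcal L_u$ be the operator obtained by adding $l(l+1)$ to the spherical Laplacian in $u$, and define $\mathcal L_v$ likewise. By \eqref{eq:tangent}, we have $\mathcal L_u\mathcal L_vG=0$. The function $t=u\cdot v$ satisfies $|\nabla_ut|^2=|\nabla_vt|^2=1-t^2$, so $\Sigma:=\{t=0\}$ is a smooth analytic hypersurface of the connected manifold $\Sp\times\Sp$. If $G\neq0$, we can therefore write $G=t^jK$, where $K$ is real analytic and does not vanish identically on $\Sigma$. Near a point of $\Sigma$ where $K\neq0$, the second hypothesis requires $|t|^{2j-7}$ to be integrable. Hence $j\geqslant4$. The product rule gives $\mathcal L_vG=t^{j-2}K_1$, where $K_1$ is analytic and equals $j(j-1)K$ on $\Sigma$. Applying it once more,
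\[
\mathcal L_u\mathcal L_vG=t^{j-4}K_2,\qquad\text{where }~K_2=j(j-1)(j-2)(j-3)K~\text{ on }\Sigma .
\]
This contradicts $\mathcal L_u\mathcal L_vG=0$. Thus $G=0$.

In the general case, let $\chi$ be a polynomial in the entries of a rotation $R\in SO(3)$, and define
\[
G_\chi(u,v):=\int_{SO(3)}\chi(R)\,G(R^{-1}u,R^{-1}v)\,dR .
\]
The weight $|u\cdot v|^{-7}$ is rotation invariant, so $G_\chi$ satisfies the second hypothesis by Minkowski's inequality. Each $h_i(R^{-1}\cdot)$ is a combination of the $h_j$ with coefficients that are polynomial in $R$. Hence $G_\chi$ has the form \eqref{eq:tangent}, with $x_i$ and $y_i$ replaced by sums of functions $\int\chi'(R)\,z(R^{-1}\cdot)\,dR$, where $\chi'$ is a polynomial and $z\in L^2(\Sp)$. The rotations of such a function span a finite-dimensional space, so it is a finite sum of spherical harmonics. The first case now gives $G_\chi=0$.

It follows that, for every continuous kernel $\varphi$, the continuous function $R\mapsto\langle G(R^{-1}\cdot,R^{-1}\cdot),\varphi\rangle$ is orthogonal to all polynomials on $SO(3)$. It therefore vanishes. Taking $R=I$ gives $G=0$.

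\subsection{Proof of Lemma \ref{lem:growth}}
\label{app:growth}

Let $S:=\psi(E)$. This kernel is continuous, and $\Pi S=S\Pi=0$ by \eqref{eq:stat}. Suppose that the lemma fails. Then there are kernels $H_\nu$ with $\rank(A+H_\nu)\leqslant2l+1$ and $0<\epsilon_\nu:=\|H_\nu\|_p\to0$ such that
\[
\|E+H_\nu\|_p^p-\|E\|_p^p\leqslant o(\epsilon_\nu^2).
\]
Set $G_\nu:=H_\nu/\epsilon_\nu$. After passing to a subsequence, $G_\nu$ converges weakly in $L^p$ to some $G$. For $1<p<2$ and real $x,y$, Taylor's formula gives
\[
|x+y|^p\geqslant|x|^p+p\,\psi(x)\,y+\tfrac12p(p-1)\,y^2(|x|+|y|)^{p-2}.
\]
Consequently,
\begin{equation}
\label{eq:I}
I_\nu:=\iint G_\nu^2\,(|E|+|H_\nu|)^{p-2}~\leqslant~\frac{2}{p-1}\,\frac{|\langle S,H_\nu\rangle|}{\epsilon_\nu^2}+o(1).
\end{equation}

We first bound the right-hand side. Since $\Pi$ has a bounded kernel, it acts boundedly on $L^p$ in either variable. The restriction of $\Pi(A+H_\nu)\Pi$ to $\mathcal H_l$ converges to a positive multiple of the identity. For large $\nu$, it is invertible, and the rank constraint makes its Schur complement vanish, as in \eqref{eq:schur}. In an orthonormal basis $(h_i)$ of $\mathcal H_l$, this reads
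\begin{equation}
\label{eq:schurk}
(\Pi^\perp H_\nu\Pi^\perp)(u,v)=\epsilon_\nu^2\sum_{i,j}N^\nu_{ij}\,x_i^\nu(u)\,y_j^\nu(v),
\end{equation}
where the matrices $N^\nu$ are bounded and
\[
x_i^\nu:=\Pi^\perp\int G_\nu(\cdot,v)h_i(v)\,dv,\qquad y_j^\nu:=\Pi^\perp\int G_\nu(u,\cdot)h_j(u)\,du
\]
are bounded in $L^p(\Sp)$. Dividing \eqref{eq:schurk} by $\epsilon_\nu$ and passing to the weak limit gives $\Pi^\perp G\,\Pi^\perp=0$. Moreover, $\langle S,H_\nu\rangle=\langle S,\Pi^\perp H_\nu\Pi^\perp\rangle=O(\epsilon_\nu^2)$, so $I_\nu$ is bounded.

We next show that $G=0$. For any bounded kernel $\varphi$, completing the square gives
\[
I_\nu\geqslant\iint\Big(2G_\nu\varphi-\varphi^2(|E|+|H_\nu|)^{2-p}\Big)~\longrightarrow~\iint\Big(2G\varphi-\varphi^2|E|^{2-p}\Big).
\]
The limit holds by weak convergence and because $\iint|H_\nu|^{2-p}\to0$ with $0<2-p<1$. Note that $E\neq0$ almost everywhere. Take $\varphi$ equal to $G|E|^{p-2}$ where this is at most $\Lambda$ in absolute value, and to zero elsewhere. Letting $\Lambda\to\infty$, we obtain $\iint G^2|E|^{p-2}\leqslant\liminf I_\nu<\infty$. By \eqref{eq:stat}, the kernel $G$ satisfies the hypotheses of Lemma \ref{lem:rigid}. Hence $G=0$.

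Each $x_i^\nu$ now converges weakly to zero. The functions $v\mapsto\int S(u,v)x_i^\nu(u)\,du$ are uniformly bounded and tend to zero pointwise, hence also in $L^{p/(p-1)}(\Sp)$. By \eqref{eq:schurk}, we get $\langle S,H_\nu\rangle=o(\epsilon_\nu^2)$, and \eqref{eq:I} gives $I_\nu\to0$. On the other hand, H\"older's inequality yields
\[
1=\iint|G_\nu|^p\leqslant I_\nu^{p/2}\left(\iint(|E|+|H_\nu|)^p\right)^{1-p/2},
\]
and the last factor is bounded. This contradiction proves the lemma.

\end{document}
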